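\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\od}{\operatorname{od}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Ends}{\mathcal{E}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Convergence with Late-Onset Toxicities]{Convergence of Interval Dose-Finding Designs with Late-Onset Toxicities: Exact Conditions and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Interval designs for late-onset toxicities are known to settle on the maximum tolerated dose when pending outcomes form a vanishing share of the data. We determine what happens without that hypothesis. For designs with a fixed follow-up weight, we give a necessary and sufficient condition for almost sure convergence under every enrollment schedule. In particular, with correct weights and the exact likelihood the hypothesis can be deleted, and other doses may lie on the boundary of the target interval. For arbitrary weights, possibly estimated or misspecified, we find the sharp threshold for the share of pending outcomes. We also bound the expected number of patients ever treated at a wrong dose. With uniform weights, $\Lambda$ Poisson arrivals per assessment window and toxicity margin $\Delta$, this number is of order $\Delta^{-2}+\sqrt{\Lambda}/\Delta$ when the model is correct, and no design that enrolls every patient does better. When the weights may be wrong, its worst-case order is $\Delta^{-2}+\Lambda/\Delta$. The results cover likelihood, posterior and probability-of-decision rules.
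\end{abstract}

\maketitle

\section{Introduction}

A phase I oncology trial searches a short list of doses for the maximum tolerated dose (MTD). This is a dose whose probability of causing a dose-limiting toxicity (DLT) within an assessment window is close to a target $p^*$. Interval designs escalate, stay or de-escalate according to whether the current dose appears to lie below, inside or above an interval $[a,b]$ around $p^*$. Examples are the cumulative cohort design \citep{IFC}, BOIN \citep{LiuYuan}, mTPI-2 \citep{Guo} and the keyboard design \citep{Yan}.

When toxicity appears late or patients arrive quickly, a dose must be chosen while earlier outcomes are pending. Time-to-event (TITE) designs give each pending patient a weight that grows with follow-up \citep{CC,Yuan18,LinYuan}. Probability-of-decision (POD) designs predict the decision that the completed data will produce \citep{ZGJ}. \citet{ZJ} place both classes in one framework. They prove that the interval-based, curve-free members converge almost surely to the MTD, provided that the pending outcomes at each dose are asymptotically negligible.

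Under that hypothesis the weights have no effect on the limit. The theorem therefore cannot tell good weights from bad ones, or say how much pending information is safe. It also gives no bound on the number of patients treated before the design settles. This article answers the three questions.
\begin{enumerate}
\item We characterize exactly when a fixed-weight design converges under every enrollment schedule (Theorem \ref{thm:exact}). Correct weights suffice under the exact likelihood. They do not suffice under its commonly used binomial approximation (Corollary \ref{cor:correct}).
\item For arbitrary weights, we replace ``negligible'' by an explicit positive share, and show that it cannot be raised (Theorem \ref{thm:share}).
\item Under Poisson accrual, we bound the expected total number of misallocated patients. The bounds are matched from below in both the toxicity margin and the accrual rate (Theorems \ref{thm:upper} and \ref{thm:lower}).
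\end{enumerate}

Section \ref{sec:review} reviews earlier results and Section \ref{sec:frame} defines the designs. Section \ref{sec:prop} states the theorems, Section \ref{sec:practice} discusses their practical meaning, and Section \ref{sec:end} concludes. The proofs are in the appendices.

\section{Review of Existing Convergence Results}\label{sec:review}

\subsection*{Complete-data designs}
\citet{OAH} prove that an interval design converges almost surely to a dose $d^*$ if its DLT probability lies in $(a,b)$ and no other DLT probability lies in $[a,b]$. Their argument studies the set of doses used infinitely often, and we reuse it in Lemma \ref{lem:count}(2). Some condition on the dose-toxicity curve is unavoidable, since no design eventually treats only at the MTD under every monotone curve \citep{AMR}.

\subsection*{Time-to-event designs}
\citet[Theorem 4]{LinYuan} state convergence for the TITE-keyboard design. The closest result to ours is Theorem 5.1 of \citet{ZJ}, in the numbering of the arXiv version, together with its extension to POD designs. It assumes the condition of \citet{OAH} and also that $r_z=o(N_z)$, where $r_z$ of the $N_z$ patients at dose $z$ are pending. We are not aware of an earlier convergence proof for these designs that allows a non-negligible pending share.

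\subsection*{Bounds on misallocation}
\citet{AKR} give logarithmic bounds for Thompson sampling in dose finding with immediate outcomes. In bandit problems, regret can remain bounded when a value separating the best arm from the others is known \citep{BPR}, and the interval endpoints play that role here. \citet{JGS} show that delay adds to regret a term proportional to the delay. \citet{VCP} use a known delay distribution to weight incomplete observations. These works treat other allocation rules.

Our main tool is a likelihood-ratio martingale in calendar time. Calendar-time martingales for staggered entry go back to \citet{SS}, and the passage from a nonnegative martingale to a time-uniform bound is standard \citep{HRMS}. We apply the bound to a statistic that does not involve the working weights, so that a single inequality serves all working models.

\section{Framework for Time-to-Event Interval Designs}\label{sec:frame}

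\subsection{Setup}

There are $J\ge2$ doses, the window has length $W$, and $0<a<b<1$. The $i$th patient treated at dose $z$ has time to DLT $T_{z,i}$. These times are independent, and $T_{z,i}$ has distribution function $F_z$, with $F_z(0)=0$ and $p_z=F_z(W)\in(0,1)$. Throughout, we assume that
\begin{equation}\label{eq:mtd}
p_z\le a\ \ (z<d^*),\qquad a<p_{d^*}<b,\qquad p_z\ge b\ \ (z>d^*).
\end{equation}
The condition of \citet{OAH} and \citet{ZJ} is \eqref{eq:mtd} with strict inequalities.

Candidates arrive at times $0=\tau_1\le\tau_2\le\cdots$, with $\tau_k\to\infty$, and are handled one at a time. Each is enrolled or turned away, and infinitely many are enrolled. Both the enrollment of candidate $k$ and the value of $\tau_{k+1}$ may depend on everything observed so far and on independent randomization. We call any such mechanism an \emph{accrual process}, so suspension rules are included. A \emph{fixed schedule} is an accrual process with deterministic times in which everybody is enrolled.

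The first patient receives dose 1. Each later enrollment triggers a decision at the dose of the preceding patient: escalate one level, stay, or de-escalate one level. A move out of $\{1,\dots,J\}$ is executed as staying. Let
\[
M=\text{the total number of patients ever treated at doses other than }d^*.
\]
Allocations converge to $d^*$ exactly when $M<\infty$.

We usually consider one dose $z$ at one time and omit both from the notation. Suppose $N$ patients have been treated there, and let $u_i$ be the time since the $i$th was enrolled, truncated at $W$. Let $n$ be the number with $T_{z,i}\le u_i$, and let $R$ be the set of the others. Within $R$, there are $m$ patients with $u_i=W$ and $r$ pending patients with $u_i<W$. Thus $N=n+m+r$. The $N$th decision at $z$ is made when exactly $N$ patients have been treated there.

\subsection{Working Likelihoods}

A \emph{weight} is a nondecreasing function $\rho:[0,W]\to[0,1]$ with $\rho(0)=0$ and $\rho(W)=1$. We set $\rho(u)=1$ for $u>W$. The weight is \emph{correct} if $F_z=p_z\rho$ on $[0,W]$ for all $z$. The usual default is the uniform weight $u/W$. A design works with a family $\RR$ of weights, which may be a single function or a model with nuisance parameters. It uses one of two log-likelihoods:
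\begin{align*}
\ell_\rho(p)&=n\log p+\sum_{i\in R}\log\{1-p\rho(u_i)\} &&\text{(exact)},\\
\ell_\rho(p)&=n\log p+\sum_{i\in R}\rho(u_i)\log(1-p) &&\text{(approximate)}.
\end{align*}
The first is the survival likelihood used by \citet{ZJ}. The second is the effective-sample-size approximation of \citet{LinYuan}.

Write $\od(x)=x/(1-x)$. Put $w(q,x)=\od(qx)$ for the exact likelihood and $w(q,x)=x\od(q)$ for the approximate one. In both cases
\begin{equation}\label{eq:w}
qx\le\od(qx)\le w(q,x)\le x\od(q),\qquad w(q,x)/q\text{ is nondecreasing in }q.
\end{equation}
Define
\[
B_\rho(q)=\sum_{i\in R}w\{q,\rho(u_i)\},\qquad U_\rho(q)=\sqrt n-\sqrt{B_\rho(q)}.
\]
Since $q\ell_\rho'(q)=n-B_\rho(q)$, the statistic $U_\rho(q)$ is a standardized score. Large positive values indicate that $p_z>q$. We drop the subscript $\rho$ when it is clear.

\subsection{Regular Designs}

\begin{definition}\label{def:reg}
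A design is \emph{regular} if there is a constant $L\ge0$ such that, at every decision, it
\begin{itemize}
\item escalates if $U_\rho(a)<-L$ for all $\rho\in\RR$;
\item does not escalate if $U_\rho(a)>L$ for all $\rho\in\RR$;
\item de-escalates if $U_\rho(b)>L$ for all $\rho\in\RR$;
\item does not de-escalate if $U_\rho(b)<-L$ for all $\rho\in\RR$.
\end{itemize}
It has \emph{fixed weight} $\rho$ if $\RR=\{\rho\}$ and each decision is a function of the data at the current dose alone.
\end{definition}

We have three kinds of rule in mind. Ties are broken deterministically.
\begin{description}
\item[Likelihood rule] Choose $\hat\rho\in\RR$ in any way, for instance by joint maximum likelihood, and let $\hat p$ maximize $\ell_{\hat\rho}$. Escalate, stay or de-escalate according to whether $\hat p$ is below, inside or above the interval.
\item[Posterior rule] Fix finitely many disjoint intervals of positive length, called cells, which include $[a,b]$ and a cell adjoining it on each side. Escalate, stay or de-escalate according to whether the cell of largest posterior probability is left of, equal to or right of $[a,b]$. Under the prior, $p_z$ is independent of $\rho$ and of the other DLT probabilities, and it has a density bounded away from $0$ and $\infty$ near $a$ and $b$. TITE-keyboard and TITE-TPI are of this form.
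\item[POD rule] With such a prior and the exact likelihood, compute the predictive distribution of the pending outcomes, and take the most probable complete-data decision. The complete-data rule is a posterior rule whose cells partition $[0,1]$ and whose prior density is within constant factors of the one used for prediction. POD-TPI is of this form.
\end{description}

\begin{proposition}\label{prop:reg}
Likelihood, posterior and POD rules are regular.
\end{proposition}

The proof is in Appendix \ref{app:basic}.

\section{Design Properties}\label{sec:prop}

\subsection{Large-Sample Convergence Properties}

We compare the number of DLTs with
\[
A=\sum_{i\in R}\od\{F_z(u_i)\},
\]
which depends on the true distribution and not on the working model.

\begin{lemma}[consistency]\label{lem:conc}
Consider any design, any accrual process, a dose $z$ and $\eta\in(0,1]$. There is a random variable $X\ge0$ with $\Pr(X>x)\le2e^{-x}$ such that, at all arrival times,
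\begin{equation}\label{eq:conc}
|n-A|\le\eta\max(n,A)+\frac{2X}{\eta(1-p_z)}.
\end{equation}
Almost surely, if dose $z$ is used infinitely often, then $n\to\infty$ and $A/n\to1$.
\end{lemma}

Fix a weight $\rho$ that is positive on $(0,W]$. The \emph{apparent toxicity} of dose $z$ at follow-up $u\in(0,W]$ is the number $\psi_z(u)$ that solves $w\{\psi_z(u),\rho(u)\}=\od\{F_z(u)\}$. Explicitly,
\[
\psi_z=\frac{F_z}{\rho}\quad\text{(exact)},\qquad
\psi_z=\frac{F_z}{F_z+(1-F_z)\rho}\quad\text{(approximate)}.
\]
It is the limiting root of the score equation for a large group of patients who have all been followed for time $u$. Note that $\psi_z(W)=p_z$.

\begin{thm}[exact condition for convergence]\label{thm:exact}
Consider a regular design with a fixed weight $\rho$ that is continuous on $[0,W]$ and positive on $(0,W]$. Let every $F_z$ be continuous on $[0,W]$. Allocations converge almost surely to $d^*$ under every fixed schedule if and only if both of the following hold:
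\begin{enumerate}
\item[(i)] $\sup\psi_z\le a$ for all $z<d^*$, and $\inf\psi_z\ge b$ for all $z>d^*$;
\item[(ii)] $\inf\psi_{d^*}>a$ if $d^*<J$, and $\sup\psi_{d^*}<b$ if $d^*>1$.
\end{enumerate}
If (ii) holds and the inequalities in (i) are strict, allocations converge almost surely to $d^*$ under every accrual process. If (ii) fails, there is a fixed schedule under which they converge to $d^*$ with probability zero.
\end{thm}

No bound on the pending share is imposed, and that share may tend to one. For a correct weight, $\psi_z\equiv p_z$ under the exact likelihood. Under the approximate likelihood, $\psi_z=p_z/(1+p_z-p_z\rho)$, which has infimum $p_z/(1+p_z)$ and supremum $p_z$. This gives the following.

\begin{corollary}\label{cor:correct}
In the setting of Theorem \ref{thm:exact}, suppose that the weight is correct.

(1) With the exact likelihood, allocations converge almost surely to $d^*$ under every fixed schedule. If no $p_z$ equals $a$ or $b$, they do so under every accrual process.

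(2) With the approximate likelihood and $d^*<J$, they converge almost surely to $d^*$ under every fixed schedule if and only if $p_{d^*}/(1+p_{d^*})>a$ and $p_z/(1+p_z)\ge b$ for all $z>d^*$.
\end{corollary}

Spacing the arrivals $W$ apart in part (1) shows that the exclusion of boundary doses in \citet{OAH} is unnecessary for complete-data designs as well.

We next allow arbitrary weights and onset distributions. Let $\Ends_z$ be the set of endpoints that matter at dose $z$. It is $\{a\}$ for $z<d^*$ and $\{b\}$ for $z>d^*$. The set $\Ends_{d^*}$ contains $a$ if $d^*<J$ and contains $b$ if $d^*>1$. Put
\[
\theta_z=\min_{q\in\Ends_z}\frac{|p_z-q|}{\max(p_z,q)}.
\]

\begin{thm}[sharp pending share]\label{thm:share}
(1) Consider any regular design and any accrual process. Almost surely, allocations converge to $d^*$ on the event that $\limsup r/N<\theta_z$ along the decisions at every dose $z$ that is used infinitely often.

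(2) Fix any dose $z$ and any $\theta>\theta_z$. There are a continuous $F_z$ with $F_z(W)=p_z$ and a continuous weight $\rho$ with the following property. For every regular design with fixed weight $\rho$ there is an accrual process under which, with positive probability, $M=\infty$ even though $r\le\theta N$ at all but finitely many decisions at $z$ and $r=0$ at all decisions at other doses.
\end{thm}

Under the assumptions of \citet{ZJ}, every $\theta_z$ is positive and $r/N\to0$. Part (1) thus gives their conclusion under a weaker hypothesis. It also holds for cohort enrollment and for all priors of full support; see Remark \ref{rem:prior}. Lemma \ref{lem:conc} is proved in Appendix \ref{app:basic}, and the two theorems in Appendix \ref{app:large}.

\subsection{Finite-Sample Properties}

Suppose now that the gaps between candidates are independent exponential variables with mean $W/\Lambda$, independent of the DLT times and not known to the design in advance. We call this \emph{Poisson accrual}. Define the true and apparent margins
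\[
\Delta_z=\min_{q\in\Ends_z}|p_z-q|,\qquad
\Gamma_z=\min_{q\in\Ends_z}\ \inf_{0<u\le W}\ \sgn(p_z-q)\{\psi_z(u)-q\}.
\]
Then $\Gamma_z\le\Delta_z$, with equality for a correct weight and the exact likelihood. Condition (ii) says that $\Gamma_{d^*}>0$, and the strict form of (i) says that $\Gamma_z>0$ for $z\ne d^*$. For $\Delta>0$ let
\[
\nu(\Delta)=\min\{N\ge1:\ N\rho(NW/\Lambda)\ge\Delta^{-2}\}.
\]
For the uniform weight, $\nu(\Delta)=\lceil\max(\Delta^{-2},\sqrt\Lambda/\Delta)\rceil$.

\begin{thm}[total misallocation]\label{thm:upper}
Consider a regular design under Poisson accrual, with or without a suspension rule. There is a constant $C$, depending only on $a$, $b$, $L$ and $\max_zp_z$, for which the following hold.

(1) If the design has a fixed weight that is positive on $(0,W]$, and every $\Gamma_z>0$, then
\[
\EE M\le C\sum_{z=1}^J\nu(\Gamma_z).
\]

(2) For any family of weights and any onset distributions, if every $\Delta_z>0$, then
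\[
\EE M\le C\sum_{z=1}^J\Big(\frac1{\Delta_z^2}+\frac\Lambda{\Delta_z}\Big).
\]
\end{thm}

Because $M$ counts misallocations over an unending trial, these bounds hold at every sample size. To state their optimality, let $\Delta_0=\frac12\min(a,b-a,1-b)$. For $0<\Delta\le\Delta_0$, let $\mathcal P_\Delta$ be the set of nondecreasing vectors $(p_z)$ that satisfy \eqref{eq:mtd} for some $d^*$, with $\Delta_z\ge\Delta$ and $p_z\le(1+b)/2$ for all $z$.

\begin{thm}[optimality]\label{thm:lower}
Consider Poisson accrual in which everybody is enrolled.

(1) There is $c=c(a,b)>0$ with the following property. Let $\rho$ be a continuous weight and let $\Delta\le\Delta_0$. For every design, whether or not it is an interval design, there is a vector in $\mathcal P_\Delta$ for which the scenario $F_z=p_z\rho$ gives $\EE M\ge c\,\nu(\Delta)$.

(2) There are $c,\Delta_1>0$, depending only on $a$, $b$ and $L$, with the following property. For every regular design with fixed uniform weight and every $\Delta\le\Delta_1$, there are continuous $F_z$ with $(p_z)\in\mathcal P_\Delta$ for which $\EE M\ge c(\Delta^{-2}+\Lambda/\Delta)$.
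\end{thm}

For fixed $J$, regular designs with a correct weight and the exact likelihood are therefore minimax up to a constant factor, uniformly in $\Delta$ and $\Lambda$. For the uniform weight, misspecification raises the worst-case cost of fast accrual from $\sqrt\Lambda/\Delta$ to $\Lambda/\Delta$. The square root appears because the first $N\le\Lambda$ patients carry total weight of order $N^2/\Lambda$. The proofs are in Appendix \ref{app:finite}.

\section{Practical Considerations}\label{sec:practice}

In this section $[a,b]=[0.25,0.35]$.

\subsection{Suspension Rules}
A common rule turns candidates away while $r>\theta N$ at the current dose, with $\theta=1/2$ \citep{Yuan18}. By Theorem \ref{thm:share}, any $\theta<\min_z\theta_z$ guarantees convergence for all weights and all onset distributions. In Scenario 14 of \citet{ZJ} the DLT probabilities are $0.05$, $0.15$, $0.3$, $0.4$, $0.5$, $0.6$ and $0.7$, which gives
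\[
(\theta_1,\dots,\theta_7)=(4/5,\ 2/5,\ 1/7,\ 1/8,\ 3/10,\ 5/12,\ 1/2).
\]
Any cap below $1/8$ suffices there. A pending share that eventually stays below $1/2$ does not.

\subsection{Choice of Likelihood and Weight}
Suppose that $p_{d^*}=0.3$, $d^*<J$ and the weight is correct. Since $0.3/1.3<0.25$, the approximate likelihood violates (ii), while the exact likelihood converges under every fixed schedule. The convergence statement of \citet{LinYuan} therefore needs some restriction on accrual, even when the weight is correct.

The exact likelihood tolerates some misspecification. With the uniform weight, exponential onset and $p_{d^*}=0.28$, the apparent toxicity stays in $[0.28,0.33]$, so (ii) holds. In contrast, a Weibull onset with shape greater than one has $\psi_{d^*}(u)\to0$ as $u\to0$, which violates (ii) whenever $d^*<J$.

\section{Concluding Remarks}\label{sec:end}

A fixed-weight interval design is safe against every schedule exactly when the apparent toxicity of each dose stays on the proper side of the relevant endpoints at all follow-up times. Without knowledge of the onset distribution, the admissible pending share is $\theta_z$. The schedules in our counterexamples grow faster than real accrual does, but Theorem \ref{thm:lower}(2) shows that misspecification also has a cost at a constant accrual rate.

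Like the earlier convergence theorems, ours concern the allocation rule without permanent dose elimination. We have not treated the single-imputation rule of \citet{Yuan18}. The constants in the finite-sample bounds are not optimized, and their best dependence on $J$ remains open.

\appendix

\section{Regularity and Consistency}\label{app:basic}

\begin{proof}[Proof of Proposition \ref{prop:reg}]
Fix $q\in\{a,b\}$ and suppose that $U_\rho(q)<-L$ for all $\rho\in\RR$. We show that the decision corresponds to a region left of $q$. This means escalation if $q=a$, and escalation or staying if $q=b$. The case $U_\rho(q)>L$ is symmetric.

\emph{Likelihood rule.} The function $\ell_{\hat\rho}$ is concave and $\ell_{\hat\rho}'(q)<0$. Hence $\hat p<q$, and $L=0$ works.

\emph{Posterior rule.} Given $\rho$, the posterior of $p_z$ is proportional to $e^{\ell_\rho}$ times its prior $\pi_0$. Put $V=n+B_\rho(q)$ and $h=V^{-1/2}$. Since $\sqrt V\ge|U_\rho(q)|$, we have $h<1/L$. Also
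\[
\ell_\rho'(q)=q^{-1}U_\rho(q)\big\{\sqrt n+\sqrt{B_\rho(q)}\big\}\le-L/h .
\]
By \eqref{eq:w}, $\sum_R\rho(u_i)\le B_\rho(q)/a$. So for $p\in[a/2,(1+b)/2]$,
\begin{equation}\label{eq:curv}
|\ell_\rho''(p)|\le\frac n{p^2}+\frac{\sum_R\rho(u_i)}{(1-p)^2}\le C_1V,
\end{equation}
where $C_1=C_1(a,b)$. For large $L$, Taylor's formula gives $\ell_\rho\ge\ell_\rho(q)-C_1/2$ on $[q-h,q]$. Concavity gives $\ell_\rho(p)\le\ell_\rho(q)-L(p-q)/h$ for $p\ge q$.

The assumption on the prior yields constants $c,C>0$ with $\pi_0([q-t,q])\ge ct$ for small $t$ and $\pi_0([q,q+t])\le Ct$ for all $t>0$. Therefore
\[
\int_{q-h}^q e^{\ell_\rho}d\pi_0\ge ch\,e^{\ell_\rho(q)-C_1/2},\qquad
\int_q^1e^{\ell_\rho}d\pi_0\le\frac{Ch}L\,e^{\ell_\rho(q)},
\]
where the second bound follows by integration by parts. Thus the posterior $\Pi$ satisfies
\begin{equation}\label{eq:post}
\Pi([q,1])\le\frac{C_2}L\,\Pi([q-1/L,q]).
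\end{equation}
This holds given $\rho$, with $C_2$ independent of $\rho$ and $L$, and hence also after integrating over $\rho$. For large $L$, the cell adjoining $q$ on the left is more probable than every cell to the right of $q$.

\emph{POD rule.} Given the pending outcomes as well, the posterior of $p_z$ is the complete-data binomial posterior. Let $Y$ be the mass that it gives to $[q,1]$. By the tower property and \eqref{eq:post}, the predictive mean of $Y$ is at most $C_2/L$.

The cell selected by the complete-data rule has probability at least the reciprocal of the number of cells. The two priors are comparable, so if that cell lies right of $q$, then $Y\ge c_1$ for a constant $c_1>0$. By Markov's inequality this event has predictive probability below $1/3$ for large $L$. At most two decisions correspond to the left of $q$, so one of them has probability above $1/3$. The most probable decision therefore corresponds to the left of $q$.
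\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
Write $p=p_z$ and $F=F_z$. Let $\mathcal F_k$ contain everything known after candidate $k$ has been handled, together with $\tau_{k+1}$. The history depends on the DLT time of a patient in $R$ only through the fact that it exceeds $u_i$. Given $\mathcal F_k$, these times are therefore independent, each with law $F$ conditioned to exceed $u_i$.

For $s=\pm\eta(1-p)/2$, let $G_k(s)$ be the value at the $k$th arrival of
\[
(1+s)^n\prod_{i\in R}\big[1-s\od\{F(u_i)\}\big].
\]
All factors are positive, and a newly enrolled patient contributes the factor 1. Suppose that $i\in R$ and that $F(u_i)$ moves from $f$ to $f'$ by the next arrival. The conditional mean of this patient's next factor is
\[
\frac{f'-f}{1-f}(1+s)+\frac{1-f'}{1-f}\cdot\frac{1-(1+s)f'}{1-f'}=1-s\od(f).
\]
Hence $G_k(s)$ is a positive martingale starting at 1. Let $X$ be the supremum of $\log G_k(s)$ over $k$ and the two signs. The maximal inequality for nonnegative martingales gives $\Pr(X>x)\le2e^{-x}$.

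We have $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, and $\od\{F(u_i)\}\le1/(1-p)$. Thus
\[
X\ge s(n-A)-\frac{s^2(n+A)}{1-p}\ge s(n-A)-|s|\eta\max(n,A).
\]
Taking $s$ with the sign of $n-A$ gives \eqref{eq:conc}.

If the dose is used infinitely often, then $n+m\to\infty$ because $\tau_k\to\infty$. Since $A\ge m\od(p)$, also $\max(n,A)\to\infty$. Applying \eqref{eq:conc} for every rational $\eta$ proves the last claim.
\end{proof}

\section{Large-Sample Convergence Properties}\label{app:large}

Besides the Berry--Esseen theorem and L\'evy's zero-one law, we use two published results.
\begin{itemize}
\item \emph{Conditional Borel--Cantelli lemma} \citep[Section 12.15]{Will}. Let $\zeta_t$ be adapted indicators with conditional means $\pi_t$. Almost surely, $\sum\zeta_t$ and $\sum\pi_t$ are both finite or both infinite, and in the second case the ratio of their partial sums tends to 1.
\item \emph{Martingale central limit theorem} \citep[Theorem 35.11]{Bill}. Consider a martingale started at 0, with uniformly bounded increments whose conditional variances sum to infinity almost surely. Stop it when that sum first reaches $v$. The stopped value divided by $\sqrt v$ converges in law to the standard normal as $v\to\infty$.
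\end{itemize}
We write $\Phi$ for the standard normal distribution function.

\subsection{Wrong Decisions}

A decision at $z\ne d^*$ is \emph{correct} if it moves toward $d^*$. A decision at $d^*$ is correct if the dose is unchanged. Let $K_z$ be the number of wrong decisions at $z$. If $p_z\notin\{a,b\}$, Definition \ref{def:reg} shows that a decision at $z$ is correct whenever
\begin{equation}\label{eq:correct}
\sgn(p_z-q)\,U_\rho(q)>L\quad\text{for all }q\in\Ends_z\text{ and }\rho\in\RR .
\end{equation}

\begin{lemma}\label{lem:count}
(1) $M\le d^*-1+2\sum_zK_z$.

(2) Suppose that $K_{d^*}<\infty$, and that infinitely many correct decisions are made at every $z\ne d^*$ that is used infinitely often. Then $M<\infty$.
\end{lemma}

\begin{proof}
(1) The number $M$ equals the number of decisions made away from $d^*$. The distance from the current dose to $d^*$ starts at $d^*-1$. It falls by one at each correct decision away from $d^*$, and it rises by at most one at each wrong decision. So at most $d^*-1+\sum K_z$ correct decisions are made away from $d^*$.

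(2) The set of doses used infinitely often is nonempty and is closed under a step toward $d^*$. It therefore contains $d^*$. A visit to $d^*$ after the last wrong decision there never ends.
\end{proof}

By \eqref{eq:w}, for every weight,
\begin{equation}\label{eq:sandwich}
\begin{gathered}
m\od(p_z)\le A\le(m+r)\od(p_z),\\
m\od(q)\le B_\rho(q)\le(m+r)\od(q).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:wrong}
Consider a regular design, any accrual process and a dose $z$. In each case below there is a variable $X\ge0$ with $\Pr(X>x)\le2e^{-x}$ such that every wrong decision at $z$ satisfies the stated bound. The constant $C$ depends only on $a$, $b$, $L$ and an upper bound on $p_z$ below 1.

(1) If the design has a fixed weight, positive on $(0,W]$, and $\Gamma_z>0$, then $\sum_{i\le N}\rho(u_i)\le C(1+X)/\Gamma_z^2$.

(2) If $\Delta_z>0$, then $N\le C\{(1+X)/\Delta_z^2+r/\Delta_z\}$.
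\end{lemma}

\begin{proof}
In case (1) put $\Delta=\Gamma_z$ and $y_0=0$. In case (2) put $\Delta=\Delta_z$ and $y_0=r\od(b)$. At a wrong decision, \eqref{eq:correct} fails for some $q$ and $\rho$. Write $B=B_\rho(q)$.

By \eqref{eq:w}, $w(q_1,x)\le(1-\Delta)w(q_2,x)$ whenever $q_1+\Delta\le\min(q_2,1)$. In case (1), apply this to each term of $A=\sum_Rw\{\psi_z(u_i),\rho(u_i)\}$, noting that terms with $u_i=0$ vanish. In case (2), apply it with $x=1$ and use \eqref{eq:sandwich}. In both cases,
\[
A\le(1-\Delta)B+y_0\ \text{ if }p_z<q,\qquad B\le(1-\Delta)A+y_0\ \text{ if }p_z>q .
\]
Lemma \ref{lem:conc} with $\eta=\Delta/2$ gives $(1-\Delta/2)n\le A+y_1$ and $(1-\Delta/2)A\le n+y_1$, where $y_1=4X/\{\Delta(1-p_z)\}$.

Let $(\alpha,\beta)=(n,B)$ if $p_z<q$, and $(\alpha,\beta)=(B,n)$ otherwise. Put $y=y_0+y_1$. Since $1-\Delta\le(1-\Delta/2)^2$, we obtain
\[
\alpha\le(1-\Delta/2)\beta+2y,\qquad\sqrt\beta-\sqrt\alpha\le L .
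\]
If $\beta\ge8y/\Delta$, then $\alpha\le(1-\Delta/4)\beta$, and so $L\ge\Delta\sqrt\beta/8$. In all cases, then, $\beta\le8y/\Delta+64L^2/\Delta^2$, and
\[
n+B\le2\beta+2y\le18y/\Delta+128L^2/\Delta^2 .
\]
Finally, \eqref{eq:w} gives both $n+B\ge a\sum_{i\le N}\rho(u_i)$ and $n+B\ge a(N-r)$.
\end{proof}

\subsection{Escape from Boundary Doses}

\begin{lemma}\label{lem:osc}
Consider a fixed schedule and a design whose decisions depend only on the data at the current dose. Almost surely, if dose $z$ is used infinitely often, then along the decisions at $z$,
\[
\liminf(\sqrt n-\sqrt A)=-\infty,\qquad\limsup(\sqrt n-\sqrt A)=+\infty .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a martingale.} Condition on all DLT times at the other doses. Let $\mathcal G_j$ contain the information on dose $z$ up to its $j$th decision. Between this decision and the next one at $z$, decisions are made only at other doses. Hence $\mathcal G_j$ determines whether there is a next decision at $z$, when it occurs, and when patient $j+1$ enters that dose. If there is no next decision, continue artificially with one new patient and one update every $W$ time units. This changes nothing on the event of interest.

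Pass from decision $j$ to decision $j+1$ by updating the $j+1$ patients one at a time, and call these steps a block. Consider a step that updates a patient in $R$ and moves $F_z(u_i)$ from $f$ to $f'$. Let $\zeta$ indicate a new DLT, so that its conditional mean is $\pi=(f'-f)/(1-f)$. The quantity $D=n-A$ changes by
\[
\frac1{1-f}-\frac{1-\zeta}{1-f'}=\frac{\zeta-\pi}{1-f'} .
\]
For a patient with an earlier DLT, put $\zeta=\pi=0$.

Thus $D$ is a martingale with increments bounded by $1/(1-p_z)$. Within a block, the increments are independent given the past at the start of the block. The conditional variance of a step is $\pi/\{(1-f)(1-f')\}\ge\pi$. Let $Q$ be the running sum of these variances.

We have $n\to\infty$ almost surely, so the conditional Borel--Cantelli lemma gives $Q\to\infty$ and $\limsup n/Q\le1$. On the event of interest, Lemma \ref{lem:conc} then gives $\sqrt n+\sqrt A\le3\sqrt Q$ at all late decisions. It suffices to show, for each integer $\lambda\ge1$, that the event
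\[
H_\lambda=\{D\le-\lambda\sqrt Q\text{ at the ends of infinitely many blocks}\}
\]
has probability one. The same argument applies to $-D$.

\emph{Step 2: fluctuations at block ends.} Let $S$ be a sum of independent centered variables bounded by $1/(1-p_z)$, with total variance $s^2$. There are $c,C>0$, depending only on $\lambda$ and $p_z$, such that
\begin{equation}\label{eq:anti}
\Pr(S\le-\lambda s+C)\ge c .
\end{equation}
Indeed, the Berry--Esseen theorem gives $\Pr(S\le-\lambda s)\ge\Phi(-\lambda)/2$ for $s$ above some $s_0$. For $s\le s_0$, Chebyshev's inequality gives $\Pr(S\le2s_0)\ge3/4$.

Fix $j$ and condition on an event $G\in\mathcal G_j$ of positive probability. The values of $D$ and $Q$ at decision $j$ are bounded by a constant depending on $j$. Let $\sigma$ be the first step at which the variance accumulated since decision $j$ reaches $v$, and let $\sigma'$ be the end of its block. By the martingale central limit theorem,
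\[
\Pr(D_\sigma\le-2\lambda\sqrt v\mid G)\to\Phi(-2\lambda)\quad\text{as }v\to\infty .
\]
Given the past at $\sigma$, the number $s^2=Q_{\sigma'}-Q_\sigma$ is known, and \eqref{eq:anti} applies to $D_{\sigma'}-D_\sigma$. Moreover $Q_{\sigma'}\le v+s^2+C_j$ for a constant $C_j$. If both events occur and $v$ is large, then
\[
D_{\sigma'}\le-2\lambda\sqrt v-\lambda s+C\le-\lambda\sqrt{Q_{\sigma'}} .
\]
Since $\sigma'\to\infty$ with $v$, the reverse Fatou lemma gives $\Pr(H_\lambda\mid G)\ge c\,\Phi(-2\lambda)$. Hence $\Pr(H_\lambda\mid\mathcal G_j)\ge c\,\Phi(-2\lambda)$ almost surely for every $j$. L\'evy's zero-one law gives $\Pr(H_\lambda)=1$.
\end{proof}

\subsection{Trapping at a Wrong Dose}

\begin{lemma}\label{lem:trap}
Consider a regular design with a fixed weight, and a dose $z$. Let $\Sigma$ be a fixed schedule such that, if all its patients were given dose $z$, then almost surely
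\[
\limsup B(a)/n<1<\liminf B(b)/n
\]
along its arrivals. Then there is a $k$ with the following property. If $k$ patients arrive at times $0,W,\dots,(k-1)W$ and $\Sigma$ is started at time $kW$, then with positive probability the design gives dose $z$ to patient $k$ and to every later patient.
\end{lemma}

\begin{proof}
Use primes for the statistics of $\Sigma$ alone, with all its patients at $z$. There are constants $\eta,c_0>0$ such that, with positive probability,
\begin{equation}\label{eq:trap1}
B'(a)\le(1-\eta)n'+c_0,\qquad B'(b)\ge(1+\eta)n'-c_0
\end{equation}
at all its arrivals. Put $\bar p=(a+b)/2$. Decrease $\eta$ so that $\od(a)<(1-2\eta)\od(\bar p)$ and $\od(b)>(1+2\eta)\od(\bar p)$. Choose $n_0\ge c_0/\eta$ with $\sqrt{n_0}(\sqrt{1+\eta}-1)>L$.

Consider an auxiliary scenario with DLT probabilities $a/2$ below $z$, $\bar p$ at $z$ and $(1+b)/2$ above $z$. Keep the law of each DLT time, given that it is at most $W$, unchanged. With arrivals $W$ apart, $r=0$ at every decision. Lemmas \ref{lem:wrong}(2) and \ref{lem:count}(1) show that allocations converge to $z$ in this scenario, and $n/m\to\od(\bar p)$ at that dose.

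Hence, for some deterministic $k$, the following event has positive probability. Patient $k$ receives $z$, and the complete counts $n^0,m^0$ at $z$ among the first $k$ patients satisfy
\begin{equation}\label{eq:trap2}
n^0\ge n_0,\qquad m^0\od(a)\le(1-2\eta)n^0,\qquad m^0\od(b)\ge(1+2\eta)n^0 .
\end{equation}
The data of the first $k$ patients have equivalent laws in the two scenarios. So this event also has positive probability in the true one.

The unused DLT times at $z$ are independent of this event and retain their law. Thus \eqref{eq:trap1} holds with it with positive probability. In that case, as long as the patients of $\Sigma$ receive $z$, adding \eqref{eq:trap1} and \eqref{eq:trap2} gives $B(a)\le(1-\eta)n$, $B(b)\ge(1+\eta)n$ and $n\ge n_0$. Therefore $U(a)>L$ and $U(b)<-L$, and the design stays. Induction completes the proof.
\end{proof}

\subsection{Proofs of the Convergence Theorems}

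\begin{proof}[Proof of Theorem \ref{thm:exact}]
\emph{Sufficiency.} At a dose used infinitely often, $\sum_{i\le N}\rho(u_i)\to\infty$. By Lemma \ref{lem:wrong}(1), $K_z<\infty$ almost surely whenever $\Gamma_z>0$, under any accrual process. Together with Lemma \ref{lem:count}(1), this proves the assertion for strict inequalities. It also shows that (ii) implies $K_{d^*}<\infty$.

Now take a fixed schedule and assume (i). For $z<d^*$ we have $A\le B(a)$, so $U(a)\le\sqrt n-\sqrt A$. For $z>d^*$ we have $A\ge B(b)$, so $U(b)\ge\sqrt n-\sqrt A$. By Lemma \ref{lem:osc}, infinitely many correct decisions are made at each such dose that is used infinitely often. Lemma \ref{lem:count}(2) gives $M<\infty$.

\emph{Necessity of (i).} Suppose that (i) fails at $z$. The function $\psi_z$ is continuous and $\psi_z(W)=p_z$. By \eqref{eq:mtd} and the intermediate value theorem, there is $v\in(0,W)$ with $a<\psi_z(v)<b$.

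Let $\Sigma$ enroll $j!$ patients at time $jv$, for $j\ge0$, and suppose that they all receive $z$. Patients with zero follow-up contribute to neither $n$ nor $B$, and $\sum_{i<j}i!=o(j!)$. At the arrivals at time $(j+1)v$, the strong law of large numbers therefore gives
\[
n/j!\to F_z(v),\qquad B(q)/j!\to\{1-F_z(v)\}\,w\{q,\rho(v)\}.
\]
So $B(q)/n\to w\{q,\rho(v)\}/w\{\psi_z(v),\rho(v)\}$. This limit is below 1 for $q=a$ and above 1 for $q=b$. Lemma \ref{lem:trap} gives a fixed schedule with $\Pr(M=\infty)>0$.

\emph{Necessity of (ii).} Suppose that (ii) fails. By continuity, $\psi_{d^*}$ takes values arbitrarily close to some $q\in\Ends_{d^*}$. Note that $w(q,x)/w(q',x)\to1$ as $q'\to q$, uniformly in $x\in(0,1]$.

We build a fixed schedule in stages $j\ge0$. Let $P_j$ be the number of patients in earlier stages, and put $h_j=(P_j+1)^3$. Choose $v_j\in(0,W]$ such that $f_j=F_{d^*}(v_j)>0$ and
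\[
\big|w\{q,\rho(v_j)\}/\od(f_j)-1\big|\le1/h_j .
\]
Stage $j$ enrolls a batch of $k_j=\lceil h_j/f_j\rceil$ patients at time $2jW$, and one more patient at time $2jW+v_j$.

Let $G_j$ be the event that the whole batch receives $d^*$. It is determined at time $2jW$. Given the history at that time, on $G_j$, the number $Y_j$ of DLTs in the batch by time $2jW+v_j$ is binomial with parameters $k_j$ and $f_j$. At the decision for the last patient of the stage,
\[
n=Y_j+O(h_j^{1/3}),\qquad B(q)=(k_j-Y_j)\od(f_j)+O(h_j^{1/3}),
\]
uniformly over the history. Consequently
\[
n-B(q)=\frac{Y_j-k_jf_j}{1-f_j}+O(h_j^{1/3}),
\]
and both $n/h_j$ and $B(q)/h_j$ tend to 1 in conditional probability.

Since $f_j\le p_{d^*}<1$, the variance of $Y_j$ tends to infinity. Hence $2\sqrt{1-f_j}\,U(q)$ is conditionally asymptotically standard normal. For large $j$, each of the events $\{U(q)<-L\}$ and $\{U(q)>L\}$ has conditional probability at least $\Phi(-2L)/2$ on $G_j$. One of them forces a move away from $d^*$.

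If $M<\infty$, then $G_j$ occurs for all large $j$. The conditional Borel--Cantelli lemma then gives infinitely many moves away from $d^*$, apart from a null set. So $\Pr(M<\infty)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:share}]
(1) Consider a dose $z$ used infinitely often. Write $p=p_z$ and $\theta=\limsup r/N<\theta_z$. Then $\theta_z>0$, so $p\notin\{a,b\}$. Since $A/n\to1$, \eqref{eq:sandwich} gives
\[
\limsup n/N\le p,\qquad\liminf n/(n+m)\ge p .
\]
Let $q\in\Ends_z$. If $q>p$, then $1-\theta>p/q$, so
\[
\liminf m/N\ge1-\theta-p>p/\od(q).
\]
By \eqref{eq:sandwich}, $\liminf\inf_\rho B_\rho(q)/n>1$. If $q<p$, then $\liminf n/N\ge(1-\theta)p>q$. Since $B_\rho(q)\le(N-n)\od(q)$, we get $\limsup\sup_\rho B_\rho(q)/n<1$.

As $n\to\infty$, \eqref{eq:correct} holds at all late decisions at $z$. So every $K_z$ is finite, and Lemma \ref{lem:count}(1) applies.

(2) \emph{The construction.} Write $p=p_z$, and let $q\in\Ends_z$ attain $\theta_z$. Choose $q'\in(0,1)$ near $q$, inside $(a,b)$ if $z\ne d^*$ and outside $[a,b]$ if $z=d^*$, such that
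\[
\theta':=|p-q'|/\max(p,q')<\theta .
\]
For an integer $H\ge2$, let $\rho_1(u)=\min(1,Hu/W)$ and $\rho_2(u)=1-\rho_1(W-u)$. Set
\[
(F_z,\rho,\kappa)=
\begin{cases}
(p\rho_1,\ \rho_2,\ \od(p)/\od(q'))&\text{if }q'>p,\\
(p\rho_2,\ \rho_1,\ q'/p)&\text{if }q'<p .
\end{cases}
\]
Then $0<\kappa<1$. Put $\gamma=\kappa^{-1/(H-1)}$, and take $H$ so large that $\theta'+\gamma-1<\theta$. Let $\Sigma$ enroll $\lceil\gamma^j\rceil$ patients at time $jW/H$, for $j\ge0$. Let $s_j$ be the total through batch $j$, with $s_j=0$ for $j<0$. Then $s_j/s_{j-1}\to\gamma$ and $s_{j-H}/s_{j-1}\to\kappa$.

Suppose that all patients of $\Sigma$ receive $z$. At an arrival at time $jW/H$, there are $s_{j-H}$ patients with $u_i=W$. Another $s_{j-1}-s_{j-H}$ have $\rho_1(u_i)=1$ and $\rho_2(u_i)=0$, and at most $s_j-s_{j-1}$ have $u_i=0$. By the strong law, the following counts divided by $s_{j-1}$ have the limits shown.
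\[
\begin{array}{l|cc}
&q'>p&q'<p\\ \hline
\text{DLTs}&p&q'\\
\text{patients in $R$ with weight 1}&(1-p)\kappa&1-q'\\
\text{pending patients with $u_i>0$}&(1-p)(1-\kappa)=\theta'&1-\kappa=\theta'
\end{array}
\]
All other patients in $R$ have weight 0. Hence, almost surely,
\begin{equation}\label{eq:limit}
B(t)/n\to\od(t)/\od(q')\quad(t=a,b),\qquad\limsup r/N\le\theta'+\gamma-1 .
\end{equation}
Adding finitely many complete outcomes does not affect \eqref{eq:limit}. If $z\ne d^*$, then $a<q'<b$, and Lemma \ref{lem:trap} finishes the proof.

\emph{The case $z=d^*$.} Use the following accrual process. After an assignment to any other dose, the next patient arrives $W$ later. When a run of consecutive assignments to $d^*$ begins, start a new copy of $\Sigma$ with the first patient of the run, and follow it until the run ends. Then $r=0$ at all decisions at other doses.

In an infinite run, \eqref{eq:limit} would give $U(a)\to-\infty$ if $q=a$, and $U(b)\to\infty$ if $q=b$. Either forces a move. So every run is almost surely finite, which gives $M=\infty$ and $\tau_k\to\infty$.

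It remains to bound $r$ at $d^*$. Consider a decision at batch $j$ of the current copy. All pending patients belong to this copy, and $s_{j-1}\le N$. If $q'<p$, at most $s_{j-1}-s_{j-H}$ of them have positive follow-up. If $q'>p$, those with positive follow-up correspond to the entries exceeding $W$ in a consecutive segment of $T_{z,1},\dots,T_{z,N}$ of length $s_{j-1}-s_{j-H}$. By the strong law their number is $(1-p)(s_{j-1}-s_{j-H})+o(N)$, uniformly over such segments. In both cases, for every $\varepsilon>0$,
\[
r\le(\theta'+\gamma-1+\varepsilon)s_{j-1}+C_\varepsilon+o(N),
\]
where the constant $C_\varepsilon$ accounts for small $j$. So $r\le\theta N$ at all but finitely many decisions.
\end{proof}

\begin{remark}\label{rem:prior}
The proof of part (1) shows that only finitely many decisions are wrong. It applies unchanged when each decision is followed by a finite cohort.

It also covers posterior and POD rules whose prior $\pi_0$ is only assumed to have full support. Suppose, say, that $p_z<q$. The proof gives an $\eta>0$ such that eventually $\ell_\rho'(q)\le-\eta V$ for all $\rho$, where $V=n+B_\rho(q)\ge n$. By \eqref{eq:curv}, $\ell_\rho'\le-\eta V/2$ on $[q-h,q]$ for every small fixed $h$. Hence
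\[
\Pi([q,1])\le\frac{e^{-\eta hn/4}}{\pi_0([q-h,q-h/2])}\,\Pi([q-h,q-h/2]).
\]
The factor on the right tends to zero, so this bound can replace \eqref{eq:post}.
\end{remark}

\section{Finite-Sample Properties}\label{app:finite}

Put $\mu=W/\Lambda$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix $z$, and let $g_i$ be the time from the enrollment of its $i$th patient to the arrival of the next candidate. Whether a gap is selected in this way is decided before the gap is seen. So the $g_i$ are independent exponential variables with mean $\mu$, once the sequence is extended by independent copies if it is finite. The selected gaps are disjoint. Hence at the $N$th decision at $z$,
\begin{equation}\label{eq:gaps}
u_i\ge\min(W,\ g_i+\dots+g_N).
\end{equation}

(1) Write $\nu=\nu(\Gamma_z)$, and let $H_N$ be the event $\{g_{\lceil N/2\rceil}+\dots+g_N<N\mu/4\}$. The sum has at least $N/2$ terms, so Chernoff's bound shows that $\sum_N\Pr(H_N)$ is at most an absolute constant. If $N\ge4\nu$ and $H_N$ fails, then \eqref{eq:gaps} gives
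\[
\sum_{i\le N}\rho(u_i)\ge\frac N2\rho(\nu\mu)\ge\frac N{2\nu\Gamma_z^2}.
\]
By Lemma \ref{lem:wrong}(1), such a decision can be wrong only if $N\le2C(1+X)\nu$. Thus
\[
K_z\le4\nu+2C(1+X)\nu+\sum_N\mathbf 1_{H_N}.
\]
Since $\EE X\le2$, it follows that $\EE K_z\le C'\nu$.

(2) By Lemma \ref{lem:wrong}(2), a wrong $N$th decision requires $N\le2C(1+X)/\Delta_z^2$ or $r\ge N\Delta_z/(2C)$. By \eqref{eq:gaps}, $r$ is at most the number of $i\le N$ with $g_i+\dots+g_N<W$. That number is stochastically dominated by a Poisson variable $Y$ with mean $\Lambda$. Therefore
\[
\EE K_z\le\frac{6C}{\Delta_z^2}+\sum_{N\ge1}\Pr\Big(Y\ge\frac{N\Delta_z}{2C}\Big)\le\frac{6C}{\Delta_z^2}+\frac{2C\Lambda}{\Delta_z}.
\]

In both parts, apply Lemma \ref{lem:count}(1). Every summand in the stated bounds is at least 1, so the term $d^*-1$ is absorbed into the constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
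(1) We use the standard two-point method. The Bretagnolle--Huber inequality \citep[Theorem 2.2]{Tsy} states that
\[
P_1(G^c)+P_2(G)\ge\tfrac12e^{-\mathrm{KL}(P_1,P_2)}
\]
for any two laws $P_1,P_2$ and any event $G$.

Let scenario 1 have $(p_1,p_2)=(a+\Delta,b+\Delta)$, and let scenario 2 have $(p_1,p_2)=(a-\Delta,b-\Delta)$. In both, take $p_z=b+\Delta$ for $z\ge3$ and $F_z=p_z\rho$. Both belong to $\mathcal P_\Delta$, with $d^*=1$ and $d^*=2$ respectively.

Since $\Delta\le1/6$, we have $\nu(\Delta)\ge36$. Put $N=\nu(\Delta)-1$, $t=N\mu$ and $k=\lfloor N/2\rfloor$. Then $N\rho(t)<\Delta^{-2}$, and Markov's inequality gives $\Pr(\tau_k\le t)\ge1/2$.

Condition on arrival times with $\tau_k\le t$ and on any randomization of the design. The first $k$ assignments are then functions of the variables $T_{z,i}$, $i\le k$, censored at $\min(t,W)$. Given that a DLT is seen, its time has the same law in both scenarios. So for $z=1,2$, each such variable contributes the divergence between Bernoulli laws with means $p\rho(t)$ and $p'\rho(t)$, where $p-p'=2\Delta$ and $p'\in[a/2,b]$. By the chi-square bound, this divergence is at most
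\[
\frac{4\Delta^2\rho(t)}{p'(1-p')}\le C_3\Delta^2\rho(t),\qquad C_3=\frac8{a(1-b)} .
\]
The other doses contribute nothing. The total is at most $2kC_3\Delta^2\rho(t)\le C_3$.

Apply the inequality to the event that patient $i$ receives dose 1. Summing over $i\le k$ and averaging over the conditioning gives
\[
\EE_1M+\EE_2M\ge ke^{-C_3}/4,
\]
which proves (1).

(2) Let $\varepsilon\le\Delta_0$ be small and $\lambda\ge1$ be large, both depending only on $a$, $b$ and $L$. Take $\Delta_1=\varepsilon$. If $\Lambda\Delta<\lambda$, then $\Delta^{-2}+\Lambda/\Delta\le(1+\lambda)\nu(\Delta)$, and part (1) applies.

Suppose that $\Lambda\Delta\ge\lambda$. Use scenario 1, but with
\[
F_1(u)=p_1\max(0,\,2u/W-1)\le p_1u/W .
\]
Put $j_0=\lfloor\varepsilon/\Delta\rfloor\ge\varepsilon/(2\Delta)$. For $0\le j<j_0$, let
\[
I_j=[jW,\ jW+W/6],\qquad I_j'=[jW+W/3,\ jW+W/2].
\]
Let $G_j$ be the event that all of the following hold:
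\begin{itemize}
\item at most $2\varepsilon\Lambda/\Delta$ patients arrive by time $j_0W$;
\item each of $I_j$ and $I_j'$ contains at least $\Lambda/8$ arrivals;
\item $X\le3$ in Lemma \ref{lem:conc}, applied to dose 1 with $\eta=\Delta$.
\end{itemize}
Since $\varepsilon\Lambda/\Delta\ge\Lambda\ge\lambda$, Chebyshev's inequality gives $\Pr(G_j)\ge1/2$ for large $\lambda$.

We claim that on $G_j$ at least $\lfloor\Lambda/16\rfloor$ patients in $I_j\cup I_j'$ are misallocated. This is clear if at most half of the arrivals in $I_j$ receive dose 1. Otherwise, consider any decision at dose 1 during $I_j'$. At least $\Lambda/16$ patients at that dose have $u_i\in[W/6,W/2]$. They have $F_1(u_i)=0$, so they belong to $R$, and each contributes at least $a/6$ to $B(a)-A$. By \eqref{eq:w}, every other patient in $R$, with $x=u_i/W$, contributes at least
\[
\od(ax)-\od(p_1x)\ge-\Delta/(1-b)^2 .
\]
Combine this with \eqref{eq:conc} and $\max(n,A)\le N/(1-b)$, where $N\le2\varepsilon\Lambda/\Delta$ is now the number treated at dose 1. For a constant $C_4=C_4(b)$,
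\[
B(a)-n\ge\frac{a\Lambda}{96}-C_4\Big(\Delta N+\frac1\Delta\Big)
\ge\Lambda\Big(\frac a{96}-2C_4\varepsilon-\frac{C_4}\lambda\Big)\ge\frac{a\Lambda}{200},
\]
provided that $\varepsilon$ is small and $\lambda$ is large.

Also $\sqrt n+\sqrt{B(a)}\le C_5\sqrt{\Lambda/\Delta}$ with $C_5=C_5(a)$. Hence
\[
U(a)\le-\frac{a\sqrt\lambda}{200\,C_5}<-L
\]
for large $\lambda$, and the design escalates. So no two consecutive arrivals in $I_j'$ both receive dose 1, which proves the claim.

Summing over $j$ gives $\EE M\ge j_0\lfloor\Lambda/16\rfloor/2\ge c\Lambda/\Delta$. Since $\Lambda/\Delta\ge\Delta^{-2}$ in this case, the proof is complete.
\end{proof}

\end{document}
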